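# THE COST OF ENFORCING ERROR BOUNDS BY CENTRAL PATH NEIGHBORHOODS IN SEMIDEFINITE AND CONIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strict complementarity, feasible solutions of a semidefinite program with duality gap $\nu$ lie within $O(\sqrt\nu)$ of the optimal faces. Certain neighborhoods of the central path improve this to $O(\nu)$. We determine what such an improvement costs. Let $\mathcal U$ be any Borel set of primal-dual pairs, independent of the data, in which the error is $O(\nu^\theta)$ on each strictly complementary problem, where $1/2<\theta\le1$. Consider feasible polygonal curves in $\mathcal U$ that start at a well-centered pair of gap $\varepsilon$ and never exceed that gap. We show that in the worst case they need $\Omega(\varepsilon^{-(2\theta-1)/4})$ segments to reduce the gap by a certain constant factor. This holds for every cone with a curved $C^3$ piece of boundary and every logarithmically homogeneous self-concordant barrier. The exponent is attained for all nonpolyhedral spectrahedral cones, including the homogeneous ones, with their standard barriers. Among semialgebraic cones, only the polyhedral ones allow an error $o(\sqrt\nu)$ together with a bounded number of segments.

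## 1. Introduction

Our starting point is the work of Chua [5] on error bounds for semidefinite programming (SDP). For a strictly feasible primal-dual pair with strictly complementary solutions, feasible pairs $(X,S)$ with duality gap $\nu$ lie within $O(\sqrt\nu)$ of the optimal faces [17]. Analyses of superlinear convergence call for more, typically the Lipschitzian bound $O(\nu)$. Better bounds have been obtained by confining the iterates to one of the following sets:

1. A neighborhood whose radius shrinks with the gap, as in Luo, Sturm and Zhang [12]; see also [9].
2. The Alizadeh–Haeberly–Overton (AHO) neighborhood, as in Kojima, Shida and Shindoh [10] and Lu and Monteiro [11].
3. The part of a wide neighborhood where $\|SX\|_F=O(\nu)$. Chua proved that within a wide neighborhood this condition is equivalent to the Lipschitzian bound [5, Corollary 21].

In the usual neighborhoods, which have fixed radius and are defined by the eigenvalues of $SX$, the gap can be halved in a number of steps that depends only on the order of the matrices. Chua showed that these neighborhoods do not give the Lipschitzian bound [5, Example 14]. He also observed that the AHO neighborhood gives the bound but does not support the polynomial complexity analysis [5, Section 4]. This leaves room for a better neighborhood with both properties, or with a bounded number of steps and an intermediate error bound.

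We show that there is no such neighborhood. By a neighborhood we mean any Borel set of interior pairs that does not depend on the problem data. We assume no formula for it, and the constant in its error bound may vary arbitrarily with the problem. We count the pieces of a feasible curve that stays in the neighborhood, starts at a well-centered pair of gap $\varepsilon$, and reduces the gap by a fixed, sufficiently large factor without exceeding $\varepsilon$.

In Section 2 we prove that an error bound $O(\nu^\theta)$ with $1/2<\theta\le1$ forces $\Omega(\varepsilon^{-(2\theta-1)/(4k)})$ polynomial arcs of degree $k$. In particular, the Lipschitzian bound costs $\Omega(\varepsilon^{-1/4})$ segments. The result holds for every cone with a curved $C^3$ piece of boundary. For SDP of order at least three, within a wide neighborhood, it persists when all problems are scaled to start at $(I,I)$. In Section 3 we show that the exponent for segments is exact for nonpolyhedral spectrahedral and homogeneous cones with their standard barriers. We then characterize the polyhedral cones among the semialgebraic ones.

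Counting the pieces of a curve in a neighborhood is the method of Allamigeon, Benchimol, Gaubert and Joswig [1], developed further in [2, 3]. Their lower bounds concern strong polynomiality in linear programming, where in fixed dimension a bounded number of segments always halves the gap. Here the dimension is fixed and that number is unbounded. Recent work on superlinear convergence [13] proposes a polynomial phase followed by a local phase, with a switching point that depends on the problem. Schemes with such a dependence lie outside our model.

**Notations and conventions.** Throughout, $K\subset\mathbb R^d$ is a closed, pointed, convex cone with nonempty interior, and $K^*$ is its dual cone. The space of symmetric matrices of order $n$ is $\mathbb S^n$, with trace inner product $\bullet$ and positive semidefinite cone $\mathbb S^n_+$. The Lebesgue measure of a set $E$ is $|E|$.

We fix a $\vartheta$-logarithmically homogeneous self-concordant barrier $F$ for $K$. We write $\|h\|_x=\langle F''(x)h,h\rangle^{1/2}$, and $\|\cdot\|_x^*$ for the dual norm. The following facts hold for $x\in\operatorname{int}K$; see [14, 15].

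- **(B1)** $F''(x)x=-F'(x)$, $\langle F'(x),x\rangle=-\vartheta$, and $\|x\|_x=\|F'(x)\|^*_x=\sqrt\vartheta\ge1$.
- **(B2)** If $\|h\|_x\le1$ then $x+h\in K$. If $\|u\|_x^*\le1$ then $-F'(x)+u\in K^*$. Strict inequalities give interior points.
- **(B3)** $\|h\|_x\le-\langle F'(x),h\rangle$ for $h\in K$.
- **(B4)** If $r=\|h\|_x<1$, then $\|\cdot\|^*_{x+h}\le\|\cdot\|_x^*/(1-r)$ and $\|F'(x+h)-F'(x)-F''(x)h\|_x^*\le r^2/(1-r)$.

## 2. Lower Bounds

A *problem* is a primal-dual pair

$$\inf_x\{\langle\hat s,x\rangle: x\in\mathcal L+\hat x,\ x\in K\}\quad\text{and}\quad\inf_s\{\langle\hat x,s\rangle: s\in\mathcal L^\perp+\hat s,\ s\in K^*\},\tag{2.1}$$

where $\mathcal L$ is a linear subspace, $\hat x\in\operatorname{int}K$ and $\hat s\in\operatorname{int}K^*$. We specify a problem by its two affine spaces.

The gap of a pair is $\nu=\langle x,s\rangle$, and the optimal pairs are the feasible pairs with zero gap. If $(x^*,s^*)$ is optimal and $(x,s)$ is feasible, then orthogonality gives

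$$\langle x,s\rangle=\langle x,s^*\rangle+\langle x^*,s\rangle,\tag{2.2}$$

and both terms are nonnegative. With $\mathcal O_p$ and $\mathcal O_d$ the optimal faces, we put

$$\operatorname{err}(x,s)=\max\{\operatorname{dist}(x,\mathcal O_p),\operatorname{dist}(s,\mathcal O_d)\}.$$

A problem is *strictly complementary* if some optimal pair satisfies both $x^*\in\operatorname{relint}(K\cap (s^*)^\perp)$ and $s^*\in\operatorname{relint}(K^*\cap (x^*)^\perp)$. For SDP this means $X^*+S^*\succ0$.

### 2.1. Neighborhoods and Their Cost

The central pair $(x(\mu),s(\mu))$ is the feasible pair with $s=-\mu F'(x)$. Its gap is $\vartheta\mu$. Fix $\rho\in(0,1/\vartheta]$, and call an interior pair *$\rho$-centered* if

$$s+\rho\nu F'(x)\in K^*.$$

Central pairs are $\rho$-centered. For SDP with $F=-\log\det$, the condition reads $\lambda_{\min}(SX)\ge\rho\,X\bullet S$, which is Condition (3.1) of [5].

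**Definition 1.** A *neighborhood* is a Borel set $\mathcal U\subseteq\operatorname{int}K\times\operatorname{int}K^*$. It *enforces $O(\nu^\theta)$ on a problem* if every sequence of feasible pairs in $\mathcal U$ with gaps tending to zero satisfies $\operatorname{err}=O(\nu^\theta)$. It *enforces $O(\nu^\theta)$* if it does so on every strictly complementary problem. Enforcing $o(\nu^\theta)$ is defined in the same way.

For example, [5, Theorem 20] shows that for each $\Gamma$ the $\rho$-centered pairs with $\|SX\|_F\le\Gamma\nu$ form a neighborhood that enforces $O(\nu)$.

**Definition 2.** Let $0<c<1$. An *$(\varepsilon,c)$-descent* is a continuous curve of feasible pairs that starts at a $\rho$-centered pair of gap $\varepsilon$, has gap at most $\varepsilon$ throughout, and ends at a gap of at most $c\varepsilon$.

For a given problem, take the least number of polynomial arcs of degree at most $k$ that form such a descent inside $\mathcal U$, or $\infty$ if there is none. The *cost* $N_k(\mathcal U;\varepsilon,c)$ is the supremum of this number over all strictly complementary problems.

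The starting pair and the arcs may be chosen with full knowledge of the problem. If all pairs in $\mathcal U$ are $\rho$-centered, then every feasible curve in $\mathcal U$ from a gap above $\varepsilon$ to a gap below $c\varepsilon$ contains an $(\varepsilon,c)$-descent.

The following example shows the mechanism behind the lower bound. The proofs do not depend on it.

**Example 3.** For small $\delta>0$, consider the SDP whose feasible pairs are

$$X=\begin{bmatrix}t&\delta\\ \delta&z\end{bmatrix}\succeq0,\qquad S=\begin{bmatrix}\delta^2&-\delta v\\-\delta v&1\end{bmatrix}\succeq0.$$

The optimal solution has $t=1$, while central pairs have $t>3$ when the gap is a large multiple of $\delta^2$. So $t$ crosses $[2,3]$ while the gap is of order $\delta^2$. Since $(SX)_{21}=\delta(1-tv)$, the condition $\|SX\|_F\le\Gamma\nu$ keeps $(t,v)$ within $O(\delta)$ of the hyperbola $tv=1$. A segment in this strip has length $O(\sqrt\delta)$.

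For a general neighborhood this argument is not available. Its error bound is asymptotic on each problem, so it says nothing about this problem at the gap $\delta^2$. Our remedy is to view each pair on the curve as a feasible pair of a different problem, taken from a family that does not depend on $\delta$. On most members of that family the error bound holds uniformly.

### 2.2. Three Lemmas

The first lemma is a standard domination property of centered pairs; compare [2, 3].

**Lemma 4.** *Let $(x^*,s^*)$ be optimal, and let $(x,s)$ be feasible and $\rho$-centered with gap $\nu$. If $x'$ is primal feasible and $\langle x',s^*\rangle\le\nu$, then $x-\frac\rho2x'\in K$.*

*Proof.* By (2.2), $\langle x',s\rangle=\langle x',s^*\rangle+\langle x^*,s\rangle\le2\nu$. Centrality gives $-\rho\nu\langle F'(x),x'\rangle\le\langle x',s\rangle$. Hence $\|x'\|_x\le2/\rho$ by (B3), and (B2) applies. □

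The second lemma limits how far a polynomial arc can follow a hyperbola.

**Lemma 5.** *For each $k\ge1$ there is a constant $C_k$ with the following property. If $t$ and $v$ are real polynomials of degree at most $k$ and $\eta>0$, then*

$$\{t(\tau):\ \tau\in[0,1],\ 1\le t(\tau)\le4,\ |t(\tau)v(\tau)-1|\le\eta\}$$

*is a union of at most $6k+1$ intervals, each of length at most $C_k\eta^{1/(2k)}$.*

*Proof.* The admissible $\tau$ form at most $6k+1$ closed intervals, since each left endpoint is $0$ or a root of a nonzero polynomial among $t-1$, $t-4$ and $tv-1\pm\eta$. Take one whose image under $t$ has length $h>0$, and reparametrize it affinely as $[0,1]$.

Let $\zeta$ be a complex root of $t$ of least modulus, and let $R=\max\{1,|\zeta|\}$. If $|\zeta|\ge1$, the factorization $t(\tau)=t(0)\prod_i(1-\tau/\zeta_i)$ gives

$$|t(\tau)-t(0)|\le4\big((1+1/R)^k-1\big)\le2^{k+2}/R,$$

so $h\le2^{k+3}/R$. If $|\zeta|<1$, the same bound holds because $h\le3$.

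The polynomial $P=tv-1$ has degree at most $2k$ and is bounded by $\eta$ on $[0,1]$. By equivalence of norms, the moduli of its coefficients sum to at most $C_k'\eta$. Thus $1=|P(\zeta)|\le C'_k\eta R^{2k}$, and $h\le2^{k+3}(C_k'\eta)^{1/(2k)}$. □

The third lemma supplies uniformity, by the argument used for Egorov's theorem. A *test family* is a family of strictly complementary problems $T_a$, indexed by a compact subset $A$ of a Euclidean space, with two properties. Each $T_a$ has a unique dual solution $s_a$, which is continuous in $a$. The set of triples $(a,x,s)$ with $(x,s)$ feasible for $T_a$ is closed.

**Lemma 6.** *Suppose that $\mathcal U$ enforces $O(\nu^\theta)$ on each member of a test family, and let $\alpha>0$. Then there exist $\Gamma,\nu_0>0$ and a measurable set $E\subseteq A$ with $|E|\le\alpha$ such that*

$$\|s-s_a\|\le\Gamma\nu^\theta$$

*whenever $a\in A\setminus E$ and $(x,s)\in\mathcal U$ is feasible for $T_a$ with gap $\nu\le\nu_0$. If $\mathcal U$ enforces $o(\nu^\theta)$ on each member, then $\Gamma>0$ may be prescribed arbitrarily.*

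*Proof.* Put $\Gamma_j=j$ in the first case and $\Gamma_j=\Gamma$ in the second. Let $E_j$ be the set of $a\in A$ for which some $(x,s)\in\mathcal U$, feasible for $T_a$, has $\nu\le1/j$ and $\|s-s_a\|>\Gamma_j\nu^\theta$.

Each $E_j$ is a projection of a Borel set, so it is Lebesgue measurable [8, Theorem 21.10]. The sets $E_j$ decrease. Their intersection is empty, because a point $a$ in it would give a sequence violating the bound on $T_a$. Since $|A|<\infty$, we have $|E_j|\to0$. Take $E=E_j$, $\Gamma=\Gamma_j$ and $\nu_0=1/j$ for large $j$. □

### 2.3. Curved Cones

Choose $g\in\operatorname{int}K$ and a linear hyperplane $H$ that does not contain $g$. Then

$$K=\{y+zg:\ y\in H,\ z\ge\Phi(y)\}$$

for a finite sublinear function $\Phi$ on $H$. We call $K$ *curved* if, for some such choice, $\Phi$ is $C^3$ with nonzero Hessian on a nonempty open set. Geometrically, some piece of the boundary is $C^3$ and not flat. The exponential and power cones are examples.

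**Lemma 7.** *Every nonpolyhedral semialgebraic cone $K$ is curved.*

*Proof.* The function $\Phi$ is semialgebraic. It is therefore $C^3$ on finitely many connected open sets with dense union [6, Chapter 7]. If $K$ is not curved, then $\Phi$ is affine on each of them. By convexity, each of these affine functions minorizes $\Phi$. So $\Phi$ equals their maximum on a dense set, and hence everywhere. Thus $K$ is polyhedral. □

Let $K$ be curved. By passing to the set where the Hessian has maximal rank, we obtain an open set $\Omega\subseteq H$ on which $\Phi$ is $C^3$ and $\Phi''$ has constant positive rank. For $y\in\Omega$, define

$$x[y]=y+\Phi(y)g,\qquad\langle s[y],y'+zg\rangle=z-\Phi'(y)y'\quad(y'\in H).$$

Sublinearity gives $s[y]\in K^*$ and $\langle x[y],s[y]\rangle=0$.

**Lemma 8.** *For $y\in\Omega$, we have $K^*\cap x[y]^\perp=\mathbb R_+s[y]$ and $x[y]\in\operatorname{relint}(K\cap s[y]^\perp)$.*

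*Proof.* A nonzero $s\in K^*\cap x[y]^\perp$ can be scaled so that $\langle s,g\rangle=1$. The restriction of $-s$ to $H$ is then a subgradient of $\Phi$ at $y$, so $s=s[y]$.

The face $K\cap s[y]^\perp$ is linearly isomorphic to the convex set $C=\{y':\Phi(y')=\Phi'(y)y'\}$. Within $\Omega$, this is the level set $\{y':\Phi'(y')=\Phi'(y)\}$, which is a submanifold by the constant rank theorem. The tangent cone of $C$ at $y$ is therefore a linear space, and so $y\in\operatorname{relint}C$. □

The construction takes place in a three-dimensional section of $K$. Choose $e\in\Omega$ and $f\in H$ with $\Phi''(e)[f,f]>0$. Since $\Phi''(e)e=0$, the vectors $e,f,g$ are linearly independent. Let $V$ be their span, and write $(t,w,z)$ for $te+wf+zg$.

After scaling $f$ down, we may assume for $q\in[-1,3]$ that $e+qf\in\Omega$ and that $\phi(q)=\Phi(e+qf)$ satisfies $0<m\le\phi''(q)\le M$. Put

$$x_q=x[e+qf]=(1,q,\phi(q)),\qquad s_q=s[e+qf].$$

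Then

$$\langle s_q,(t,w,z)\rangle=z-t\phi(q)-\phi'(q)(w-tq),\tag{2.3}$$

and consequently

$$\tfrac m2(q-q')^2\le\langle s_q,x_{q'}\rangle\le\tfrac M2(q-q')^2.\tag{2.4}$$

Let $q\in[0,2]$. The points of $K\cap V$ near $x_q$ have the form $tx_{q'}+\lambda g$ with $t>0$ and $\lambda\ge0$. So (2.4) and convexity give

$$K\cap V\cap s_q^\perp=\mathbb R_+x_q.\tag{2.5}$$

In particular, $\langle s_q,x\rangle$ is positive on the compact set of pairs $(q,x)$ where $q\in[0,2]$ and $x=(t,w,z)$ is a unit vector of $K\cap V$ with $t\le0$. Hence there is $C_0\ge0$ such that

$$t\ge-C_0\langle s_q,x\rangle\qquad\text{for all }x=(t,w,z)\in K\cap V,\ q\in[0,2].\tag{2.6}$$

We can now state the main result.

**Theorem 9.** *Let $K$ be curved. There is $c_0\in(0,1)$, depending only on $K$ and $\rho$, such that the following hold for every neighborhood $\mathcal U$, every $k\ge1$ and every $c\in(0,c_0]$, as $\varepsilon\downarrow0$.*

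*(a) If $\mathcal U$ enforces $O(\nu^\theta)$ with $1/2<\theta\le1$, then $N_k(\mathcal U;\varepsilon,c)=\Omega\big(\varepsilon^{-(2\theta-1)/(4k)}\big)$.*

*(b) If $\mathcal U$ enforces $o(\sqrt\nu)$, then $N_k(\mathcal U;\varepsilon,c)\to\infty$.*

*Proof.* In case (b) put $\theta=1/2$.

*Step 1: the test family.* For $(t,q)\in A=[2,3]\times[0,2]$, let $T_{(t,q)}$ have the affine spaces

$$tx_q+\mathbb Rg\qquad\text{and}\qquad\{s:\langle s,g\rangle=1\}.$$

These problems are analogues of [5, Example 14]. They are strictly feasible. By Lemma 8, the pair $(tx_q,s_q)$ is strictly complementary and $s_q$ is the only dual solution. So they form a test family. Take $\Gamma$, $\nu_0$ and $E$ from Lemma 6 with $\alpha=1/2$.

*Step 2: the hard problem.* Put

$$T=8/\rho,\qquad c_0=m/(4MT),$$

and define $\delta>0$ by $\varepsilon=MT\delta^2/2$. Assume that $\varepsilon$ is so small that $\delta\le1$, $\varepsilon\le\nu_0$ and $C_0\varepsilon\le1$.

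The map $(t,p)\mapsto(t,p+\delta/t)$ takes $[2,3]\times[0,1]$ into $A$ and preserves measure. By Fubini's theorem there is $p\in[0,1]$ for which

$$G=\{t\in[2,3]:(t,p+\delta/t)\notin E\}$$

is measurable with $|G|\ge1/2$. Let

$$x^*=x_{p+\delta},\qquad s^*=s_{p+\delta},\qquad\mathcal L=\operatorname{span}\{e+pf,g\}.$$

The hard problem has the affine spaces

$$x^*+\mathcal L=\{(t,pt+\delta,z):t,z\in\mathbb R\}\qquad\text{and}\qquad s^*+\mathcal L^\perp.$$

The first contains the interior point $x^*+g$. If the second missed $\operatorname{int}K^*$, separation would give a nonzero $x\in K\cap\mathcal L$ with $\langle s^*,x\rangle\le0$. This contradicts (2.5), because $x^*\notin\mathcal L$. So the problem has the form (2.1). It is strictly complementary by Lemma 8.

*Step 3: every $(\varepsilon,c)$-descent crosses $2\le t\le3$.* The point $x'=Tx_{p+\delta/T}$ is feasible, and $\langle s^*,x'\rangle\le\varepsilon$ by (2.4). At the start of the descent, Lemma 4 gives $x-\frac\rho2x'\in K\cap V$. This vector has first coordinate $t-4$, and its inner product with $s^*$ is at most $\varepsilon$. Hence $t\ge4-C_0\varepsilon\ge3$ by (2.6).

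Now let $x$ be feasible with $t\ge2$. The segment from $x^*$ to $x$ contains a point $2x_{p+\delta/2}+\lambda g$ with $\lambda\ge0$. By (2.2) and (2.4), any feasible pair containing $x$ has

$$\nu\ge\langle s^*,x\rangle\ge2\langle s^*,x_{p+\delta/2}\rangle\ge m\delta^2/4>c_0\varepsilon.$$

So $t<2$ at the end of the descent.

*Step 4: counting arcs.* Take a descent in $\mathcal U$ with $N$ arcs. For each $t\in G$, it contains a pair $(x,s)$ with first primal coordinate $t$. We have $x\in tx_{p+\delta/t}+\mathbb Rg$, and $\langle s,g\rangle=1$ since $g\in\mathcal L$. Thus $(x,s)$ is also feasible for the test problem $T_{(t,p+\delta/t)}$. By the definition of $G$,

$$\|s-s_{p+\delta/t}\|\le\Gamma\varepsilon^\theta.$$

By (2.3) and Taylor's formula,

$$-\langle s_{p+\delta/t},f\rangle=\phi'(p+\delta/t)=\phi'(p)+\phi''(p)\,\delta/t+O(\delta^2).$$

Define the affine function

$$v=-\frac{\langle s,f\rangle+\phi'(p)}{\delta\,\phi''(p)}.$$

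At the chosen pair it satisfies

$$|tv-1|\le\eta:=C\big(\sqrt\varepsilon+\Gamma\varepsilon^{\theta-1/2}\big),$$

where $C$ does not depend on $\varepsilon$, $p$, $t$ or $\Gamma$. Along each arc, $t$ and $v$ are polynomials of degree at most $k$. Lemma 5 therefore gives

$$\tfrac12\le|G|\le N(6k+1)C_k\,\eta^{1/(2k)}.$$

In case (a) we have $\eta=O(\varepsilon^{\theta-1/2})$, which proves the claim. In case (b) we have $\eta\to C\Gamma$, and $\Gamma>0$ was arbitrary. □

### 2.4. Application to SDP Started at the Identity

One might suspect that the hard problems are merely badly scaled, or that the neighborhood should be adapted to the starting point. An SDP with a known central pair can be scaled so that this pair is $(I,I)$. Call a problem *normalized* if $(I,I)$ is feasible for it. The lower bound persists when both the hypothesis and the conclusion are restricted to normalized problems.

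**Theorem 10.** *Let $K=\mathbb S^n_+$ with $n\ge3$, let $F=-\log\det$, and let $1/2<\theta\le1$ and $k\ge1$. Suppose that $\mathcal U$ is a neighborhood of $\rho$-centered pairs that enforces $O(\nu^\theta)$ on every normalized, strictly complementary problem. Then for each sufficiently small $\varepsilon$ there is a normalized problem with the following properties.*

*(a) It has an optimal pair with $X^*+S^*\succeq(\rho/16)I$.*

*(b) Every feasible curve in $\mathcal U$ from $(I,I)$ to a gap of at most $\varepsilon$ that consists of polynomial arcs of degree at most $k$ has $\Omega\big(\varepsilon^{-(2\theta-1)/(4k)}\big)$ arcs.*

*Proof.* Put $\kappa=\rho/16$ and $T=8/\rho$. Let $R_p$ be the plane rotation through the angle $p$. Define

$$Y(t)=R_p\begin{bmatrix}\kappa t&\delta(t-1)\\ \delta(t-1)&0\end{bmatrix}R_p^T\ \oplus\ \frac{n-\sigma-\kappa t}{n-2}\,I_{n-2},$$

where $p\in[0,1]$, $\sigma\in[1,2]$ and $\delta\ge0$. Its trace is $n-\sigma$. For $t\le T$, its second block is at least $\frac12I_{n-2}$.

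*Step 1: the test family.* Let $(t,p,\sigma)$ range over $B=[2,3]\times[0,1]\times[1,2]$. The matrix $W=(Y(t)-I)/\sigma$ has trace $-1$, so it is determined by its leading block $a\in\mathbb S^2$. For $\delta=0$,

$$a=R_p\operatorname{Diag}\big((\kappa t-1)/\sigma,\,-1/\sigma\big)R_p^T.$$

The two eigenvalues are distinct and are local coordinates for $(t,\sigma)$. So the map $(t,p,\sigma)\mapsto a$ has nonsingular Jacobian on $B$.

Apply the inverse function theorem to $(t,p,\sigma,\delta)\mapsto(a,\delta)$ along $B\times\{0\}$. By compactness, we obtain $\delta_0>0$ and a finite open cover of $B$ such that, for $\delta\le\delta_0$, the map $(t,p,\sigma)\mapsto a$ is injective on each member of the cover, with Jacobian determinant bounded away from zero. Thus there is $C_1$ such that

$$|\{(t,p,\sigma)\in B:a\in E\}|\le C_1|E|\tag{2.7}$$

for all measurable $E$ and all $\delta\in[0,\delta_0]$.

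Let $A$ be the compact set of all blocks $a$ obtained from $B\times[0,\delta_0]$. Let $T_a$ be the normalized problem with $\mathcal L=\mathbb RW$. The least eigenvalue $\lambda$ of $W$ is negative and simple, since $Y(t)$ has exactly one nonpositive eigenvalue. If $u$ is a unit eigenvector for $\lambda$, then

$$X_a=I-W/\lambda,\qquad S_a=-uu^T/\lambda$$

are feasible and strictly complementary. Any dual solution is a multiple of $uu^T$, so it equals $S_a$. Hence the $T_a$ form a test family. Apply Lemma 6 with $\alpha=1/(2C_1)$.

*Step 2: the hard problem.* Define $\delta$ by $\varepsilon=\delta^2/(8n)$. By (2.7) and Fubini's theorem, we can fix $p$ and $\sigma$ so that $G=\{t\in[2,3]:a\notin E\}$ has measure at least $1/2$. From now on, matrix entries refer to the basis formed by the columns of $R_p\oplus I_{n-2}$.

Take the normalized problem whose primal affine space is the plane through $I$ and the line $\{Y(t):t\in\mathbb R\}$. Put

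$$X^*=Y(1),\qquad S^*=\operatorname{Diag}(0,\sigma,0,\dots,0).$$

For all $t$ we have $(I-S^*)\bullet(Y(t)-I)=0$, so $S^*$ is feasible. Also $X^*S^*=0$ and $X^*+S^*\succeq\kappa I$. This proves (a).

For a feasible pair, $z=X_{22}$ satisfies $0\le z\le\sigma z=X\bullet S^*\le\nu$. When $\nu\le1/2$ we can therefore write

$$X=zI+(1-z)Y(t),$$

where $t$ depends continuously on $X$.

*Step 3: the crossing.* Put $\varepsilon_1=4T^2\delta^2>\varepsilon$, and assume $\varepsilon_1\le\min\{\kappa,\nu_0\}$. The curve has a portion that runs from gap $\varepsilon_1$ to gap $\varepsilon$ without exceeding $\varepsilon_1$.

Let $z'=2T^2\delta^2$ and $X'=z'I+(1-z')Y(T)$. Then $X'_{11}\ge1/2$, $X'_{22}=z'$ and $|X'_{12}|\le T\delta$. So $X'$ is feasible, and $X'\bullet S^*\le\varepsilon_1$. At the start of the portion, Lemma 4 gives

$$z+(1-z)\kappa t=X_{11}\ge\rho/4=4\kappa,$$

whence $t\ge3$.

On the other hand, $X_{11}\le\operatorname{tr}X\le n$. So $t\ge2$ implies $\delta^2/4\le X_{12}^2\le X_{11}X_{22}\le n\nu$, that is, $\nu\ge2\varepsilon$. Thus $t<2$ at the end of the portion.

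*Step 4: counting arcs.* For each $t\in G$, the portion contains a pair $(X,S)$ with this value of $t$. The corresponding $W$ lies in the subspace of the hard problem, and $X-I\in\mathbb RW$. So the pair is feasible for $T_a$, and $\|S-S_a\|_F\le\Gamma\varepsilon_1^\theta$.

From the leading block of $Y(t)$ we find, uniformly on $B$,

$$\lambda=-\frac1\sigma+O(\delta^2),\qquad \pm u=\Big(-\frac{\delta(t-1)}{\kappa t},1,0,\dots,0\Big)^T+O(\delta^2).$$

Hence the affine functions $\tilde t=X_{11}/\kappa$ and $v=1+\kappa S_{12}/(\sigma\delta)$ satisfy

$$\tilde t=t+O(\delta^2),\qquad v=1/t+O(\delta^{2\theta-1}).$$

Suppose that the curve has $N$ arcs. Apply Lemma 5 to $\tilde t$ and $v$ on each arc, and enlarge the resulting intervals by $O(\delta^2)$. This covers $G$ by at most $(6k+1)N$ intervals of length $O(\delta^{(2\theta-1)/(2k)})$. Since $|G|\ge1/2$, statement (b) follows. □

## 3. Sharpness of the Lower Bounds

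### 3.1. A Matching Upper Bound

For $1/2\le\theta\le1$, let $\eta(\mu)=\frac1{400}\min\{1,\mu\}^{\theta-1/2}$, and define

$$\mathcal U_\theta=\{(x,s)\in\operatorname{int}K\times\operatorname{int}K^*:\ \|s/\mu+F'(x)\|_x^*\le2\eta(\mu)\text{ for some }\mu>0\}.$$

This set is $\sigma$-compact, so it is a neighborhood. It shrinks with the gap when $\theta>1/2$, in the spirit of [9, 12]. By (B1), its pairs satisfy

$$|\nu/\mu-\vartheta|\le\sqrt\vartheta/200.\tag{3.1}$$

By (3.1) and (B2), they are $\rho$-centered whenever $\rho\le1/(2\vartheta)$.

The next lemma is the usual short-step analysis (compare [15, 16]) with a variable radius.

**Lemma 11.** *For any problem and any central pair $(x(\mu_0),s(\mu_0))$, there is a feasible polygonal curve in $\mathcal U_\theta$ that starts at this pair and has decreasing gap. Its $j$-th vertex has gap at most $2\vartheta\mu_j$, where*

$$\mu_{j+1}=\Big(1-\tfrac1{10}\sqrt{\eta(\mu_j)/\vartheta}\Big)\mu_j.$$

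*Proof.* We maintain $\|u\|_x^*\le\eta:=\eta(\mu)$ at the vertices, where $u=s/\mu+F'(x)$. Put $h=\frac1{10}\sqrt{\eta/\vartheta}$, and solve

$$F''(x)\Delta x+\Delta s/\mu=-u+hF'(x),\qquad\Delta x\in\mathcal L,\quad\Delta s\in\mathcal L^\perp.$$

This is an orthogonal decomposition for $\|\cdot\|^*_x$. So the solution exists, and $r=\|\Delta x\|_x\le\eta+h\sqrt\vartheta\le\sqrt\eta/5$.

For $\tau\in[0,1]$, let $x_\tau=x+\tau\Delta x$, $s_\tau=s+\tau\Delta s$ and $\mu_\tau=(1-\tau h)\mu$. With $Q_\tau=F'(x_\tau)-F'(x)-\tau F''(x)\Delta x$, we have

$$(1-\tau h)\big(s_\tau/\mu_\tau+F'(x_\tau)\big)=(1-\tau)u+(1-\tau h)Q_\tau-\tau^2hF''(x)\Delta x.$$

Now $r^2/(1-r)+hr\le\eta/10$ and $\eta(\mu_\tau)\ge(1-h)\eta$. So (B4) yields

$$\|s_\tau/\mu_\tau+F'(x_\tau)\|^*_{x_\tau}\le\frac{1-\tau+\tau^2/10}{(1-h)^2(1-r)}\,\eta(\mu_\tau).$$

The denominator exceeds $1/2$. By (B2), the segment therefore lies in $\mathcal U_\theta$, and its endpoint satisfies the invariant.

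The gap is affine in $\tau$. By (B1), its slope is

$$\mu\big(-h\vartheta-\langle u,x\rangle+\langle u,\Delta x\rangle\big)<\mu\big(-h\vartheta+2\eta\sqrt\vartheta\big)\le0.$$

The bound on the gap at the vertices follows from (3.1). □

Call $K$ *spectrahedral* if $K=\mathcal M^{-1}(\mathbb S^n_+)$ for an injective linear map $\mathcal M$ that takes $\operatorname{int}K$ to positive definite matrices. Homogeneous cones are spectrahedral [4]. By a *standard barrier* we mean either $-\log\det\mathcal M(x)$ or, for a homogeneous cone, the optimal barrier considered in [5, Section 2.3].

**Lemma 12.** *Let $K$ be spectrahedral and $F$ a standard barrier. On each strictly complementary problem, feasible pairs satisfy $\operatorname{err}(x,s)=O(\sqrt\nu)$ as $\nu\to0$, and central pairs satisfy $\operatorname{err}(x(\mu),s(\mu))=O(\mu)$ as $\mu\to0$.*

*Proof.* For SDP with $F=-\log\det$, the two statements are the error bound of Sturm [17] and [12, Theorem 3.5]. We lift the problem to an SDP.

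The adjoint $\mathcal M^H$ maps $\mathbb S^n_+$ onto $K^*$, and linear maps commute with relative interiors. So $\hat s=\mathcal M^H\hat S$ for some $\hat S\succ0$. Consider the SDP with data $(\mathcal M\mathcal L,\mathcal M\hat x,\hat S)$. The linear map $(X,S)\mapsto(\mathcal M^{-1}X,\mathcal M^HS)$ takes its feasible pairs onto those of (2.1) and preserves gaps. It also takes the SDP central path to that of $-\log\det\mathcal M(x)$.

Let $(x^*,s^*)$ be strictly complementary. Since

$$K^*\cap(x^*)^\perp=\mathcal M^H\big(\mathbb S^n_+\cap(\mathcal Mx^*)^\perp\big),$$

the point $s^*$ has a preimage in the relative interior of $\mathbb S^n_+\cap(\mathcal Mx^*)^\perp$. So the SDP is strictly complementary, and both bounds transfer to (2.1).

For the optimal barrier of a homogeneous cone, the central path is analytic at $\mu=0$ by [5, Theorem 12]. This gives the second bound in that case. □

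**Theorem 13.** *Let $K$ be a nonpolyhedral spectrahedral cone with a standard barrier. Let $1/2<\theta\le1$ and $0<c\le c_0$. Then $\mathcal U_\theta$ enforces $O(\nu^\theta)$, and*

$$N_1(\mathcal U_\theta;\varepsilon,c)=\Theta\big(\varepsilon^{-(2\theta-1)/4}\big).$$

*No neighborhood that enforces $O(\nu^\theta)$ has a cost $N_1$ of smaller order.*

*Proof.* Let $(x,s)\in\mathcal U_\theta$ be feasible for a strictly complementary problem, with parameter $\mu$. Put $\beta=2\eta(\mu)$. The restriction of $\langle s,\cdot\rangle/\mu+F$ to the primal affine space has minimizer $x(\mu)$, and its Newton decrement at $x$ is at most $\beta$. By [14, Theorem 4.1.13],

$$\|x-x(\mu)\|_x\le\beta/(1-\beta)\le2\beta.$$

Then (B4) gives $\|F'(x(\mu))-F'(x)\|_x^*\le3\beta$, so $\|s-s(\mu)\|_x^*\le4\beta\mu$. Extrapolate away from the central path by putting

$$(\tilde x,\tilde s)=(x,s)+\frac1{8\beta}\big(x-x(\mu),\,s-s(\mu)\big).$$

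We have $\|\tilde x-x\|_x\le1$ and $\|\tilde s/\mu+F'(x)\|^*_x\le1$. By (B2) and (B1), this pair is feasible and has gap at most $(\sqrt\vartheta+1)^2\mu$.

The pair $(x,s)$ is a convex combination of the central pair and $(\tilde x,\tilde s)$, with weight at most $8\beta$ on the latter. Since $\operatorname{err}$ is convex, Lemma 12 and (3.1) give

$$\operatorname{err}(x,s)=O(\mu+\beta\sqrt\mu)=O(\nu^\theta).$$

Thus $\mathcal U_\theta$ enforces $O(\nu^\theta)$.

For the upper bound on the cost, apply Lemma 11 with $\mu_0=\varepsilon/\vartheta$, and stop when $\mu_j\le c\mu_0/2$. This gives an $(\varepsilon,c)$-descent with at most

$$1+10\sqrt{\vartheta/\eta(c\mu_0/2)}\,\log(2/c)\tag{3.2}$$

segments, which is $O(\varepsilon^{-(2\theta-1)/4})$. The lower bounds follow from Lemma 7 and Theorem 9, since spectrahedral cones are semialgebraic. □

For a normalized SDP, Lemma 11 leads from $(I,I)$ to gap $\varepsilon$ in $O(\varepsilon^{-(2\theta-1)/4})$ segments, as one sees by summing over successive halvings of $\mu$. So Theorem 10 is also sharp for $k=1$ and $\rho\le1/(2n)$.

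### 3.2. A Characterization of Polyhedral Cones

**Corollary 14.** *Let $K$ be semialgebraic, and let $F$ be any logarithmically homogeneous self-concordant barrier for $K$. The following statements are equivalent.*

1. *$K$ is polyhedral.*
2. *Some neighborhood $\mathcal U$ enforces $O(\nu)$ and has $N_1(\mathcal U;\varepsilon,c)=O(1)$ as $\varepsilon\downarrow0$, for each $c\in(0,1)$.*
3. *For some $k$, some neighborhood $\mathcal U$ enforces $o(\sqrt\nu)$ and has $N_k(\mathcal U;\varepsilon,c)=O(1)$ as $\varepsilon\downarrow0$, for each $c\in(0,1)$.*

*Proof.* Suppose that $K$ is polyhedral. Then (2.2) and Hoffman's bound [7] give $\operatorname{err}=O(\nu)$ for all feasible pairs of each problem. So every neighborhood enforces $O(\nu)$. The count (3.2) uses only Lemma 11, which holds for every cone and barrier. For $\mathcal U_{1/2}$ it does not depend on $\varepsilon$. Thus the first statement implies the second, which plainly implies the third.

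If $K$ is not polyhedral, it is curved by Lemma 7. Theorem 9(b) then rules out the third statement. □

## 4. Conclusion

We have determined how far the error bounds of [5] can be built into a neighborhood of the central path. For Borel neighborhoods that do not depend on the data, there are two conclusions.

1. On a nonpolyhedral semialgebraic cone, no neighborhood of bounded cost enforces an error $o(\sqrt\nu)$. So the failure in [5, Example 14] cannot be repaired by another choice of neighborhood of bounded cost.
2. On a nonpolyhedral spectrahedral cone with a standard barrier, the least cost of enforcing $O(\nu^\theta)$, for $1/2<\theta\le1$, is of order $\varepsilon^{-(2\theta-1)/4}$ segments. For the Lipschitzian bound this is $\varepsilon^{-1/4}$.

These results concern feasible methods whose steps, as well as their iterates, stay in the neighborhood. They do not exclude a polynomial algorithm that attains the Lipschitzian bound only at selected iterates, or by using the data or its own history. In particular, they do not decide the question on superlinear convergence raised in [5]. For arcs of degree $k\ge2$, we do not claim that the exponent in Theorem 9 is sharp.
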